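\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\Df}{\mathcal D_\varphi}
\newcommand{\DK}{\mathcal D_{\mathrm{KL}}}
\newcommand{\rk}{\mathfrak r}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title[Limits of information bounds for hypoelliptic flows]
{Limits of information bounds for hypoelliptic incompressible flows}
\author{Claude}
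\date{Autonomous unpublished manuscript}

\begin{abstract}
For two diffusions with the same uniformly elliptic noise, the relative entropy of the time marginals is bounded by a multiple of the squared drift error. We study what remains of this bound under H\"ormander's condition. Our models describe a tracer on a torus of dimension at least two, advected by an incompressible field which depends on a Brownian motion. The errors are smooth, divergence-free and time-dependent. For a point release, every such model admits errors tending to zero uniformly for which the total variation distance tends to one at every positive time. For analytic models and initial densities with fixed positive upper and lower bounds, there is an exact criterion: the worst-case $\varphi$-divergence vanishes with the supremum norm of the error if and only if the velocity fluctuations span the tangent space at some point. If they span it at every point, the quadratic bound holds for these densities. If they share a smooth first integral with almost everywhere nonzero gradient, even smallness in all spatial H\"older norms is insufficient, whereas smallness in the Lipschitz norm suffices.

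\medskip\noindent\textbf{Keywords}: Lagrangian uncertainty quantification, $\varphi$-divergence, hypoellipticity, incompressible flows, velocity averaging.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Consider a tracer $Z_t$ on the flat torus $\T^k$, carried by an incompressible velocity field which depends on unresolved variables $Y_t\in\T^m$. Suppose that its motion is modelled by
\begin{equation}\label{model}
dY_t=\sqrt2\,dW_t,\qquad dZ^\nu_t=b(Y_t,Z^\nu_t)\,dt,
\end{equation}
while the true dynamics contains an Eulerian error $\Theta$,
\begin{equation}\label{truth}
dY_t=\sqrt2\,dW_t,\qquad dZ^\mu_t=\big(b(Y_t,Z^\mu_t)+\Theta(t,Y_t,Z^\mu_t)\big)\,dt.
\end{equation}
Let $\nu_t$ and $\mu_t$ be the laws of $(Y_t,Z^\nu_t)$ and $(Y_t,Z^\mu_t)$, with $\mu_0=\nu_0$. The framework of Branicki and Uda \cite{BU} controls errors in observables by a divergence $\Df(\mu_t\|\nu_t)$, and then controls this divergence by the Eulerian error. If both systems had the same uniformly elliptic noise, \cite[Theorem 5.2]{BU}, which builds on \cite{BRS}, would give
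\begin{equation}\label{elliptic}
\DK(\mu_t\|\nu_t)\le Ct\,\|\Theta\|_\infty^2,
\end{equation}
with $C$ independent of the initial law and of the derivatives of $\Theta$. It is suggested in \cite[Remark 5.5(i)]{BU}, without a precise statement, that ellipticity can be weakened to hypoellipticity. In this paper we find limits to any such extension.

Errors in the noisy coordinates can be treated by Girsanov's theorem. Kozhina \cite{Ko} proves pointwise stability of the densities of Kolmogorov diffusions under such errors, and leaves errors in the noiseless coordinates for further research \cite[Remark 1.4]{Ko}. Entropy estimates for degenerate equations, based on derivative bounds, are given in \cite{QRW}. Stability in Kantorovich--Rubinstein distances for rough drifts is studied in \cite{LM}. The closest negative results known to us are those of Chaudru de Raynal and Menozzi \cite{CM}, who find H\"older thresholds below which weak uniqueness fails. Their examples are of Peano type, and so are singular and compressible. Our errors are smooth and incompressible. Hence uniqueness holds, both dynamics preserve volume, and neither can increase the concentration of a density.

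We address three questions.
\begin{itemize}[leftmargin=.9cm]
\item[\bf(i)] Does a small $\|\Theta\|_\infty$ imply a small loss of information for all initial laws?
\item[\bf(ii)] For which models does it do so when the initial density is bounded?
\item[\bf(iii)] When the supremum norm fails, can a stronger norm replace it?
\end{itemize}
Section \ref{s:main} fixes the setting and summarises the answers. Section \ref{s:prelim} collects the rearrangements from which the examples are built. Lower bounds are proved in \S\ref{s:lower} and upper bounds in \S\ref{s:upper}. Three explicit models are discussed in \S\ref{s:case}, and open questions in \S\ref{s:concl}. The proofs of the auxiliary results are in the Appendix.

\section{Main results}\label{s:main}

\subsection{Setup and notation}

Throughout, $\T=\R/\Z$, $m\ge1$, $k\ge2$, $x=(y,z)\in\M=\T^m\times\T^k$ and $X_t=(Y_t,Z_t)$. We write $|A|$ for Lebesgue measure, $\|\cdot\|$ for the $L^2$ norm, and $|s|_\T$ for the distance from $s$ to $\Z$. Total variation distances take values in $[0,1]$. The push-forward of a vector field is $\Phi_*u=(D\Phi\,u)\circ\Phi^{-1}$. For a matrix field, $(\dv A)_p=\sum_q\partial_qA_{pq}$. This vector field is divergence-free if $A$ is antisymmetric.

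The field $b:\M\to\R^k$ is smooth with $\dv_zb=0$, and we assume H\"ormander's condition:
\begin{itemize}[leftmargin=1cm]
\item[(H)] the smallest Lie algebra which contains $\partial_{y_1},\dots,\partial_{y_m}$ and is stable under brackets with $b\cdot\nabla_z$ spans every tangent space of $\M$.
\end{itemize}
We use two classical consequences of (H). The model has a transition density $p_t(x,x')$ which is smooth on $(0,\infty)\times\M^2$ \cite{Ho,IK}. For every starting point and every $t>0$, the Malliavin matrix of $X^\nu_t$ is almost surely invertible \cite{Ha}.

An error $\Theta:[0,\infty)\times\M\to\R^k$ is \emph{admissible} if it is smooth and bounded and $\dv_z\Theta=0$. Densities of $\mu_t$ then solve
\begin{equation}\label{FP}
\partial_t\rho^\mu+(b+\Theta)\cdot\nabla_z\rho^\mu=\Delta_y\rho^\mu,
\end{equation}
and $\rho^\nu$ solves the same equation with $\Theta=0$. Lebesgue measure is invariant. Hence the evolution preserves upper and lower bounds, and $\int\varphi(\rho^\mu_t)$ is nonincreasing for convex $\varphi$.

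As in \cite{BU}, $\Df(\mu\|\nu)=\int\varphi(d\mu/d\nu)\,d\nu$, where $\varphi\in C^2(0,\infty)$ is strictly convex and $\varphi(1)=\varphi'(1)=0$. We fix $\varphi$ and $M>1$. The worst-case loss of information is
\[
\mathcal E_t(\ve)=\sup\big\{\Df(\mu_t\|\nu_t):\ \Theta\text{ admissible},\ \|\Theta\|_\infty\le\ve,\ \rho_0\text{ smooth},\ M^{-1}\le\rho_0\le M\big\},
\]
where $\rho_0$ is the common initial density. The \emph{fluctuation rank} of the model is
\[
\rk(z)=\dim\operatorname{span}\{b(y,z)-b(0,z):y\in\T^m\}.
\]
Finally, let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing with $\omega(s)/s\to\infty$ as $s\to0$, and put
\[
\|\Theta\|_\omega=\|\Theta\|_\infty+\sup_{t,\,x\ne x'}\frac{|\Theta(t,x)-\Theta(t,x')|}{\omega(|x-x'|)}.
\]
The last term is at most $\sup_s\min(2\|\Theta\|_\infty,s\|\nabla_x\Theta\|_\infty)/\omega(s)$. Therefore
\begin{equation}\label{interp}
\|\Theta\|_\infty\to0\ \text{ with }\ \|\nabla_x\Theta\|_\infty\text{ bounded}\quad\Longrightarrow\quad\|\Theta\|_\omega\to0.
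\end{equation}
For $\omega(s)=s\log(e+1/s)$, this norm dominates every spatial H\"older norm of exponent below one.

\subsection{Outline of the results}\mbox{}

\begin{itemize}[leftmargin=.8cm]
\item[\bf(a)] \emph{Point releases} (Theorem \ref{t:point}). For every model and every starting point there are admissible errors with $\|\Theta_n\|_\infty\to0$ and $\|\mu^n_t-\nu_t\|_{\rm TV}\to1$ for all $t>0$.

\item[\bf(b)] \emph{Bounded densities} (Corollary \ref{c:dich}). If $b$ is real-analytic and $t>0$, then
\[
\lim_{\ve\to0}\mathcal E_t(\ve)=0\quad\Longleftrightarrow\quad\rk(z)=k\ \text{ for some }z.
\]
If $\rk\equiv k$, then $\sup_{s\ge t}\mathcal E_s(\ve)\le C\ve^2$.

\item[\bf(c)] \emph{The Lipschitz threshold} (Theorem \ref{t:dens} and Proposition \ref{p:C1}). Suppose that $b\cdot\nabla F$ is independent of $y$ for some smooth $F(z)$ with $\nabla F\ne0$ almost everywhere. Then none of the norms $\|\Theta\|_\omega$ controls the loss of information, even for bounded densities. The Lipschitz norm controls the total variation distance for every model.
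\end{itemize}
By Gronwall's lemma, the paths of \eqref{model} and \eqref{truth} stay close on bounded time intervals whenever $\|\Theta\|_\infty$ is small. The lower bounds therefore concern divergences and bounded measurable observables, and not a fixed Lipschitz observable.

\section{Preliminaries on incompressible rearrangements}\label{s:prelim}

Our errors alternate between \emph{free periods}, in which the action of the noise is restricted, and very short \emph{windows}, in which the tracer is rearranged over very short distances.

\begin{rem}[\textbf{\textit{Smoothing}}]\label{r:smooth}
The errors are first constructed with jumps in time, finitely many on each bounded interval. Mollification in $t$ makes them admissible. It preserves periodicity and does not increase $\|\cdot\|_\infty$ or $\|\cdot\|_\omega$. By Gronwall's lemma, it changes trajectories on a bounded interval as little as we wish.

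The true dynamics can also be made hypoelliptic. The $k\times n$ matrices of rank less than $k$ have codimension $n-k+1$, which exceeds $m+k+1$ for large $n$. By Sard's theorem, for almost every $\R^k$-valued trigonometric polynomial $v(y_1)$ of degree at most $n$, the vectors $\partial_{y_1}^j(b+\Theta+v)$, $1\le j\le n$, then span $\R^k$ at every $(t,x)$. Adding a sufficiently small such $v$ does not affect the conclusions of \S\ref{s:lower}.
\end{rem}

A \emph{grid} of mesh $a$, with $1/a\in\mathbb N$, is a partition of $\T^m$ into cubes $Q_i$ of side $a$ and centres $y_i$. We write $b_i=b(y_i,\cdot)$, and $\Phi^i_t$ for the flow of $b_i$. Given a \emph{wall width} $w<a/4$, let $\chi_i$ be the convolution of $1_{Q_i}$ with a standard mollifier of radius $w$. Then $\sum\chi_i=1$ and $\sum|\nabla\chi_i|\le C/w$. The \emph{core} of $Q_i$ consists of its points at distance more than $w$ from $\partial Q_i$. There $\chi_i=1$.

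\begin{lem}[\textbf{\textit{Windows}}]\label{l:window}
Let $0<h\le1$. Let $u_i(s,z)$, $0\le s\le1$, be smooth divergence-free fields with time-one maps $R_i$. For $0\le t\le h$ let $\Theta=\Theta'+\Theta''$, where
\[
\Theta'=\sum_i\chi_i\,(b_i-b),\qquad\Theta''=h^{-1}\sum_i\chi_i\,(\Phi^i_t)_*u_i(t/h,\cdot).
\]
Then $\dv_z\Theta=0$ and, with $C$ depending only on $b$,
\begin{gather*}
\|\Theta'\|_\infty\le Ca,\qquad\|\nabla_x\Theta'\|_\infty\le Ca/w,\\
\|\Theta''\|_\infty\le\frac Ch\max_i\|u_i\|_\infty,\qquad
\|\nabla_x\Theta''\|_\infty\le\frac C{hw}\max_i\big(\|u_i\|_\infty+\|\nabla_zu_i\|_\infty\big).
\end{gather*}
If $Y$ stays in the core of $Q_i$ during $[0,h]$, then $Z^\mu_h=\Phi^i_h(R_i(Z^\mu_0))$.
\end{lem}

\begin{proof}
The flows $\Phi^i_t$ preserve volume and are bounded in $C^2$ for $|t|\le1$. Also $|b_i-b|\le Ca$ on the support of $\chi_i$. This gives the bounds. While $Y$ is in the core, $\Phi^i_{-t}(Z^\mu_t)$ is an integral curve of $h^{-1}u_i(t/h,\cdot)$.
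\end{proof}

Two kinds of rearrangement will be used. The first rests on the known fact that a non-Lipschitz incompressible flow can collapse a segment to a point (see \cite{ACM}). A segment in $\T^k$ means the image of a compact segment of $\R^k$, possibly a single point.

\begin{lem}[\textbf{\textit{Collapsing segments}}]\label{l:collapse}
Let $\lambda$ be a finite measure on a finite union $\Gamma\subset\T^k$ of segments, and let $\delta>0$. There are a set $\Gamma'\subset\Gamma$ with $\lambda(\Gamma\setminus\Gamma')\le\delta$ and smooth divergence-free fields $u^l$, $l\in\mathbb N$, with $\|u^l\|_\infty\le\delta$, whose time-one maps $R^l$ converge pointwise on $\Gamma'$ to a map with finitely many values.
\end{lem}

\noindent\emph{Proof.} See Appendix \ref{a:collapse}, which uses thin hyperbolic flows.

\begin{definition}
A \emph{phase} is a Borel function $F:\T^k\to\R$ which is smooth, with nonzero gradient, on an open set of full measure.
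\end{definition}

A phase maps absolutely continuous measures to absolutely continuous measures. By the Riemann--Lebesgue lemma, for every bounded Borel function $g$ on $\T$,
\begin{equation}\label{RL}
g(F/\ell)\rightharpoonup\int_\T g\quad\text{weakly in }L^2(\T^k)\text{ as }\ell\to0.
\end{equation}
The second rearrangement turns one phase into another, modulo $\ell$. It is related to the approximation of volume-preserving maps by permutations of cubes \cite{Lax}.

\begin{lem}[\textbf{\textit{Matching phases}}]\label{l:match}
Let $F_1,F_2$ be phases and $\eta>0$. There are smooth divergence-free fields $u^\ell$, $0<\ell<1$, with $\|u^\ell\|_\infty\le C\ell$ and $\|\nabla_zu^\ell\|_\infty\le C$, where $C$ is independent of $\ell$, whose time-one maps satisfy
\[
\limsup_{\ell\to0}\int_{\T^k}\big|(F_2\circ R^\ell-F_1)/\ell\big|_\T\,dz\le\eta.
\]
\end{lem}

\noindent\emph{Proof.} See Appendix \ref{a:match}, which uses sawtooth shears.

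\medskip
The last lemma gives vector fields which lie in a hyperplane field a common first integral outside a thin set. The hyperplane field need not be integrable. The construction is in the spirit of Lusin-type theorems \cite{Al} and of the oscillatory potentials of convex integration \cite{DS}. We shall need the volume of the thin set to be much smaller than the square root of the radius in the statement.

\begin{lem}[\textbf{\textit{Flattening}}]\label{l:flat}
Let $\beta_1,\dots,\beta_I$ be smooth divergence-free fields on $\T^k$, all orthogonal at every point to a unit vector $\xi(z)$. Suppose that $\xi$ is smooth on an open set of full measure. Let $a,\kappa\in(0,1)$. For all sufficiently small $r\in\{2^{-n}:n\in\mathbb N\}$ there are smooth divergence-free fields $\tilde\beta_i$, a phase $F$ and a set $B$ such that
\[
\|\tilde\beta_i-\beta_i\|_\infty\le a,\qquad|B|\le C_k\kappa^2r,
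\]
and the following holds. For $z\notin B$, the function $F$ is smooth, and $\tilde\beta_i\cdot\nabla F=0$ for all $i$, on the closed ball of radius $\kappa^2r^2$ about $z$.
\end{lem}

\noindent\emph{Proof.} See Appendix \ref{a:flat}.

\section{Lower bounds on loss of information}\label{s:lower}

In this section $Z$ stands for $Z^\mu$. For each path of $Y$ it solves an ordinary differential equation.

\subsection{Point releases}

\begin{theorem}[\textbf{\textit{Instability of every model}}]\label{t:point}
Let $\mu_0=\nu_0=\delta_{x_0}$, with $x_0=(y_0,z_0)\in\M$. There are admissible errors with $\|\Theta_n\|_\infty\to0$ such that, for every $t>0$,
\[
\|\mu^n_t-\nu_t\|_{\rm TV}\to1,\qquad\text{and consequently}\qquad\DK(\mu^n_t\|\nu_t)\to\infty.
\]
\end{theorem}

\begin{proof}
Fix $\ve,\eta\in(0,1)$ and $T\ge1$. We construct an admissible error with $\|\Theta\|_\infty\le2\ve$, and sets $B_t\subset\M$, such that
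\begin{equation}\label{conc}
|B_t|\le2\eta,\qquad\mu_t(B_t)\ge1-2\eta\qquad(0<t\le T).
\end{equation}
Since $\nu_t(B_t)\le2\eta\sup p_t$, the theorem follows on taking $\ve=\eta=1/n$ and $T=n$. The idea is that a free period spreads a finite set only onto segments, and a window collapses these back to a finite set.

\smallskip\noindent\emph{Step 1: the field in a free period.}
Truncating the Fourier series of $b$ in $z$ gives
\[
\Big\|b-\sum_{j=1}^Jf_j(y,n_j\cdot z)\Big\|_\infty\le\ve,
\]
where $n_j\in\Z^k$, the $f_j:\T^m\times\T\to\R^k$ are smooth, and $f_j\cdot n_j=0$. Take a grid of mesh $a$ with $y_0$ in the interior of a cube, and with wall width $\tau<a/4$. Let $q:\T\to\T$ be a smooth map which moves points by at most $a$ and is locally constant at distance more than $\tau$ from $a\Z$. For $\sigma\in\T$, the fields
\[
c^\sigma_i(z)=\sum_jf_j\big(y_i,\,q(n_j\cdot z-\sigma)+\sigma\big)
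\]
are divergence-free. Fix $a$ so small that $\|\sum_i\chi_ic^\sigma_i-b\|_\infty\le2\ve$ for all $\sigma$ and $\tau$, and that $Ca\le\ve$ in Lemma \ref{l:window}. A free period has length $\tau$ and uses the velocity $\sum_i\chi_ic_i^\sigma$, whose size is at most $v=\|b\|_\infty+2$.

Call $z$ \emph{$\sigma$-good} if every $c^\sigma_i$ is constant on the closed ball of radius $v\tau$ about $z$. For each $z$, the set of $\sigma$ for which this fails has measure at most $C_1\tau$, where $C_1=\sum_j2(1+|n_j|v)/a$.

\smallskip\noindent\emph{Step 2: the time scales.}
Each free period is followed by a window on the same grid. For $t\ge\tau$ the density of $Y_t$ is bounded in terms of $\tau$. We can therefore choose the length $h\le\tau$ of the windows, and a separate wall width for them, so that in each window $Y$ stays in one core with probability at least $1-\tau^2$. Put $t_n=n(\tau+h)$ and $N=\lceil T/\tau\rceil$. Then $T\le t_N\le4T$.

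Let $A_n$ be the event that $Y$ meets the supports of at least two $\chi_i$ during the free period $[t_n,t_n+\tau]$. Let $E$ be the event that it meets at most two in each of the first $N$ free periods. We claim that
\[
\p(E)\to1,\qquad\tau\sum_{n<N}\p(A_n)\to0\qquad\text{as }\tau\to0.
\]
The points which belong to three closed cubes lie in finitely many affine sets of codimension two, and $Y$ avoids these points almost surely. (There are none if $m=1$.) Continuity of $Y$ on $[0,4T]$ gives the first limit. Next, let $o_\tau$ be the largest oscillation of $Y$ over subintervals of $[0,4T]$ of length $\tau$. Then $\tau\sum1_{A_n}$ is at most the time which $Y$ spends within $\tau+o_\tau$ of the faces of the grid before time $4T$. This tends to zero almost surely, and dominated convergence gives the second limit. Fix $\tau$ such that
\begin{equation}\label{budget}
\p(E^c)+\sum_{n<N}\big(C_1\tau\,\p(A_n)+2\tau^2\big)<\eta.
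\end{equation}

\smallskip\noindent\emph{Step 3: induction over the cycles.}
We construct events $E=G_0\supset G_1\supset\dots\supset G_N$ and random points $\zeta_n$, each taking finitely many values, with two properties. First,
\begin{equation}\label{loss}
\p(G_n\setminus G_{n+1})\le C_1\tau\,\p(A_n)+2\tau^2.
\end{equation}
Second, for each $n$ there is a sequence of deterministic errors on $[0,t_n]$, bounded by $2\ve$, along which $Z_{t_n}\to\zeta_n$ in probability on $G_n$. We start from $\zeta_0=z_0$.

Suppose that $G_n$ and $\zeta_n$ are given. By Fubini's theorem there is a deterministic $\sigma$ for which
\[
D_n=A_n\cap\{\zeta_n\text{ is not $\sigma$-good}\}
\]
has probability at most $C_1\tau\,\p(A_n)$. Use this $\sigma$ in the next free period, and let $\zeta'$ be the endpoint of the trajectory which starts the period at $\zeta_n$. Outside $A_n$, the point $\zeta'$ is the image of $\zeta_n$ under the time-$\tau$ flow of one $c_i^\sigma$. On $(E\cap A_n)\setminus D_n$ we have
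\[
\zeta'=\zeta_n+s\,c_i^\sigma(\zeta_n)+(\tau-s)\,c_{i'}^\sigma(\zeta_n)
\]
for some $i,i'$ and $s\in[0,\tau]$. So on $E\setminus D_n$ the point $\zeta'$ lies in a deterministic finite union $\Gamma$ of segments.

Apply Lemma \ref{l:collapse} to the law of $\zeta'$ restricted to $\Gamma$. Take $\delta\le\tau^2$ so small that the window with all $u_i=u^l$ has error at most $2\ve$. Let $G_{n+1}$ be the part of $G_n\setminus D_n$ on which $\zeta'\in\Gamma'$ and $Y$ stays in one core during the window. Then \eqref{loss} holds. On $G_{n+1}$, the cycle maps $\zeta_n$ to $\Phi^i_h(R^l(\zeta'))$, where $i$ labels that core. As $l\to\infty$, this converges to a point $\zeta_{n+1}$ with finitely many possible values. Set $\zeta_{n+1}=z_0$ outside $G_{n+1}$. For fixed $l$ and a fixed path of $Y$, the endpoint of the cycle depends continuously on its starting point. A diagonal choice therefore gives the required sequence of errors on $[0,t_{n+1}]$.

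\smallskip\noindent\emph{Step 4: conclusion.}
By \eqref{budget} and \eqref{loss}, $\p(G_N)>1-\eta$. Let $U$ be an open neighbourhood of the range of $\zeta_N$ with $|U|\le\eta$. Some error in the last sequence gives $\p(Z_{t_N}\in U)>1-\eta$. Extend it by zero and smooth it as in Remark \ref{r:smooth}, keeping this inequality. For $t\le T$ let $\psi_t(x)$ be the probability that $Z_{t_N}\in U$ when $X_t=x$. Invariance of Lebesgue measure gives $\int\psi_t\,dx\le\eta$, while $\int\psi_t\,d\mu_t>1-\eta$. Hence $B_t=\{\psi_t>1/2\}$ satisfies \eqref{conc}.
\end{proof}

\begin{rem}\label{r:point}\mbox{}
\begin{itemize}[leftmargin=.8cm]
\item[(i)] Total variation is lower semicontinuous under weak convergence. For each fixed $t$, the point mass can therefore be replaced by smooth positive densities depending on $n$. So no bound like \eqref{elliptic} holds uniformly over the initial laws allowed in \cite[Theorem 5.2]{BU}.
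\item[(ii)] The theorem also holds for Kolmogorov's diffusion, $b(y,z)=y$ on $\R^k\times\R^k$, $k\ge2$. Indeed, the proof of \eqref{conc} uses neither (H) nor the size of the torus. Apply it with $T=n$ and $\ve=1/n$ to a periodic field which equals $y$ on a cube that $Y$ leaves before time $n$ with probability at most $1/n$. The periodised Gaussian densities are bounded for $t\in[1/n,n]$, and $\eta$ may be chosen after this bound.
\end{itemize}
\end{rem}

\subsection{Bounded initial densities}

\begin{theorem}[\textbf{\textit{Suppression of hypoelliptic decay}}]\label{t:dens}
Assume one of the following.
\begin{itemize}[leftmargin=.9cm]
\item[\rm(A)] $\rk<k$ everywhere, and $\rk$ is locally constant on an open set of full measure. In this case put $\|\cdot\|_*=\|\cdot\|_\infty$.
\item[\rm(B)] There is a smooth map $F$ from $\T^k$ to $\R$ or to $\T$, with $\nabla F\ne0$ almost everywhere, such that $b\cdot\nabla F$ is independent of $y$. In this case put $\|\cdot\|_*=\|\cdot\|_\omega$, for any $\omega$ as in \S\ref{s:main}.
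\end{itemize}
Let $g:\T\to(M^{-1},M)$ be continuous with mean one. Then there are time-periodic admissible errors with $\|\Theta_n\|_*\to0$, and smooth initial densities $\rho_0^n$ with values in $[M^{-1},M]$, such that
\[
\Df(\mu^n_t\|\nu^n_t)\to\int_\T\varphi(g)\qquad\text{for every }t>0.
\]
\end{theorem}

We first design a free period after which a function of the initial position can be recovered from the current state. The failure probability must be small compared with the length of the period.

\begin{lem}[\textbf{\textit{A free period}}]\label{l:free}
Assume {\rm(A)} or {\rm(B)}, and let $\ve,\eta\in(0,1)$. There are $\tau\in(0,1]$, a smooth divergence-free error on $[0,\tau]$ with $\|\Theta\|_*\le\ve$, a grid, and phases $F$ and $L_i$ such that, for uniformly distributed $X_0$,
\[
\p\big(L_{i(Y_\tau)}(Z_\tau)\ne F(Z_0)\big)\le\eta\tau.
\]
Here $i(y)$ is the index of the cube containing $y$.
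\end{lem}

\begin{proof}
We use a Lie--Trotter splitting. Put $\bar b=b(0,\cdot)$ and $\beta=b-\bar b$, and let $\Psi_t$ be the flow of $\bar b$.

In case (B) we have $\beta\cdot\nabla F=0$. Take $\Theta=(\Psi_t)_*\beta-\beta$. Its spatial $C^1$ norm is $O(\tau)$ on $[0,\tau]$, so $\|\Theta\|_\omega\le\ve$ for small $\tau$. The point $\zeta_t=\Psi_{-t}(Z_t)$ solves $\dot\zeta=\beta(Y_t,\zeta)$, and hence $F(\zeta_\tau)=F(Z_0)$. We may take any grid and $L_i=F\circ\Psi_{-\tau}$. If $F$ is circle-valued, we use its representative in $[0,1)$. This is a phase, because the closed set $\{F=0\}$ is null.

In case (A), choose a unit vector $\xi(z)$ orthogonal to all $\beta(y,z)$. It can be chosen smooth on any small cube where $\rk$ is constant, and hence on a disjoint union of open cubes of full measure. Take a grid of mesh $a$, and apply Lemma \ref{l:flat} to $\beta_i=b_i-\bar b$. Put
\[
v=\|\beta\|_\infty+1,\qquad\tau=\frac{\kappa^2r^2}{2v},\qquad w=\sqrt\tau,\qquad
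\Theta=(\Psi_t)_*\sum_i\chi_i\tilde\beta_i-\beta.
\]
Then $\|\Theta\|_\infty\le C(a+\tau)$, and $\zeta_t=\Psi_{-t}(Z_t)$ solves $\dot\zeta=\sum_i\chi_i(Y_t)\tilde\beta_i(\zeta)$. Let $\tilde\Phi^i$ be the flow of $\tilde\beta_i$, and put
\[
L_i=F\circ\tilde\Phi^i_{-\tau}\circ\Psi_{-\tau}.
\]
There are two ways in which recovery succeeds. If $Y$ stays in the core of $Q_i$, then $\tilde\Phi^i_{-\tau}(\zeta_\tau)=Z_0$. If $Z_0\notin B$, then the path $\zeta$, followed by the backward orbit of any $\tilde\beta_i$ for time $\tau$, stays within $2v\tau=\kappa^2r^2$ of $Z_0$. So $F$ is constant along it.

Since $Y_0$ is uniform, $Y$ fails to stay in one core with probability at most $C\sqrt\tau/a$. The process $Y$ is independent of $Z_0$. The failure probability is therefore at most
\[
C\frac{\sqrt\tau}a\,|B|\le C\frac{\sqrt\tau}a\,\kappa^2r\le C\frac\kappa a\,\tau,
\]
where the constants depend only on $b$. Choose $a$, then $\kappa$, and then $r$ small enough.
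\end{proof}

\begin{proof}[Proof of Theorem \ref{t:dens}]
Let $X_0$ be uniform, so that every $X_t$ is uniform. We follow the free period of Lemma \ref{l:free} by a window. Its grid refines the grid of the free period, and each of its cubes inherits the phase $L_i$ of the cube containing it. The parameters $a,w,h$ of the window are chosen in the following order.

First fix $w/a$ so that the cores have total measure at least $1-\eta\tau/2$. Next take $a$ so small that $\|\Theta'\|_*\le\ve/2$, which is possible by Lemma \ref{l:window} and \eqref{interp}. Then take $h$ so small that $Y$ stays in one core with probability at least $1-\eta\tau$. Finally, let $u_i=u_i^\ell$ be given by Lemma \ref{l:match}, with $F_1=L_i$, $F_2=F\circ\Phi^i_h$ and tolerance $\eta\tau$.

For all small $\ell$ we have $\|\Theta''\|_*\le\ve/2$, again by \eqref{interp}. If $Y$ stays in the core of $Q_i$, then $F(Z_{\tau+h})=F\circ\Phi^i_h\circ R_i(Z_\tau)$. As $(Y_\tau,Z_\tau)$ is uniform, it follows that
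\[
\E\big|(F(Z_{\tau+h})-F(Z_0))/\ell\big|_\T\le4\eta\tau\qquad\text{for all small }\ell.
\]
Repeat this cycle periodically. By stationarity the same estimate holds for every cycle.

Now take $\ve=1/n$ and $\eta=n^{-2}$, and sum over $\lceil n/\tau\rceil\le2n/\tau$ cycles. This gives a phase $F_n$ and a time $T_n\ge n$. By \eqref{RL} we can choose $\ell_n$ so small that $f_n=g(F_n/\ell_n)$ satisfies
\[
f_n\rightharpoonup1\text{ in }L^2,\qquad\int\varphi(f_n)\to\int_\T\varphi(g).
\]
Since $F_n$ is continuous almost everywhere, Remark \ref{r:smooth} gives a periodic admissible $\Theta_n$ with $\|\Theta_n\|_*\le1/n$ and
\[
\E\big|(F_n(Z_{T_n})-F_n(Z_0))/\ell_n\big|_\T\le9/n.
\]
Thus $f_n(Z_{T_n})-f_n(Z_0)\to0$ in $L^2(\p)$. The solution of \eqref{FP} with initial value $f_n$ is $x\mapsto\E[f_n(Z_0)\,|\,X_t=x]$. At $t=T_n$, its $L^2$ distance from $f_n$ therefore tends to zero.

Let $\rho^n_0$ be a normalised mollification of $f_n$ with $\|\rho^n_0-f_n\|\to0$. For large $n$ it takes values in $[M^{-1},M]$. By $L^2$ contraction, $\|\rho^{\mu,n}_{T_n}-f_n\|\to0$. The nonincreasing function $t\mapsto\int\varphi(\rho^{\mu,n}_t)$ thus tends to $\int\varphi(g)$ at $t=0$ and at $t=T_n$, and hence at every fixed $t$. On the other hand, $\rho^n_0\rightharpoonup1$ and $p_t$ is smooth, so $\rho^{\nu,n}_t\to1$ uniformly for each $t>0$. The two limits prove the theorem.
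\end{proof}

\section{Upper bounds on loss of information}\label{s:upper}

Call $z$ \emph{regular} if, for every $y$, the vectors $\partial_y^\gamma b(y,z)$, $|\gamma|\ge1$, span $\R^k$. By compactness of $\T^m$, the set $O$ of regular points is open.

\begin{theorem}[\textbf{\textit{Stability in the supremum norm}}]\label{t:upper}
Let $t>0$, let $\Theta$ be admissible, and let the initial density $\rho_0$ be smooth.
\begin{itemize}[leftmargin=.8cm]
\item[\rm(i)] If $O=\T^k$, then, with $C$ depending only on $b$ and $t$,
\[
\sup_{s\ge t}\|\rho^\mu_s-\rho^\nu_s\|\le C\,\|\Theta\|_\infty\|\rho_0\|.
\]
\item[\rm(ii)] If $|O|=1$, then the left-hand side tends to zero as $\|\Theta\|_\infty\to0$, uniformly over $\rho_0\le M$.
\end{itemize}
\end{theorem}

The proof uses an estimate of velocity-averaging type. For the method see \cite{GLPS,Bo}, for general transport fields see \cite{Zh,AGV}, and for related space-time inequalities see \cite{AAMN}. Our version allows the source to lose a full derivative in $z$, because the source will be $\dv_z(\Theta\rho^\mu)$. Put
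\[
\mathcal T=\partial_t+b\cdot\nabla_z,\qquad\|f\|_-=\big\|(1-\Delta_{t,z})^{-1/2}(1-\Delta_y)^{-3/2}f\big\|_{L^2(\R\times\M)}.
\]

\begin{lem}[\textbf{\textit{Averaging}}]\label{l:avg}
For each compact $K\subset O$ there are $C,p>0$ such that, for all $\delta\in(0,1]$ and all smooth $f$ with compact support in $\R\times\T^m\times K$,
\[
\|f\|\le\delta\|\nabla_yf\|+C\delta^{-p}\big(\|\mathcal Tf\|_-+\|f\|_-\big).
\]
\end{lem}

\noindent\emph{Proof.} See Appendix \ref{a:avg}.

\begin{proof}[Proof of Theorem \ref{t:upper}]
We may assume that $t\le1$. Put $\ve=\|\Theta\|_\infty\|\rho_0\|$ and $v=\rho^\mu-\rho^\nu$. Then
\begin{equation}\label{veq}
\mathcal Tv=\Delta_yv-\dv_z(\Theta\rho^\mu),\qquad v_0=0.
\end{equation}

\smallskip\noindent\emph{Step 1: a weak bound.}
Solutions of $\partial_sf=b\cdot\nabla_zf+\Delta_yf$ satisfy $\frac d{ds}\|\nabla f\|^2\le C\|\nabla f\|^2$. By duality, the model evolution is bounded on $H^{-1}(\M)$ for times up to one. Duhamel's formula in \eqref{veq} gives
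\begin{equation}\label{weak}
\|v_s\|_{H^{-1}}\le C\ve\qquad(s\le1).
\end{equation}

\smallskip\noindent\emph{Step 2: an energy bound.}
The time-one evolution of the model is a compact contraction on functions of mean zero. If its norm were one, it would be attained by a nonzero solution with $\nabla_y\rho=0$ for $0<s<1$. This smooth solution would be annihilated by the $\partial_{y_j}$, by $\mathcal T$, and hence by their brackets. By (H) it would vanish, which is a contradiction. So the model decays exponentially in $L^2$. Together with the smoothness of $p_{t/4}$, this gives $\int_{t/2}^\infty\|\nabla\rho^\nu_s\|\,ds\le C\|\rho_0\|$.

Since $\Theta$ is divergence-free, \eqref{veq} yields
\[
\tfrac12\tfrac d{ds}\|v\|^2+\|\nabla_yv\|^2\le\|\Theta\|_\infty\|\nabla\rho^\nu\|\,\|v\|.
\]
For $t/2\le s<s'$ we conclude that
\begin{equation}\label{energy}
\|v_{s'}\|\le\|v_s\|+C\ve,\qquad\|\nabla_yv\|_{L^2((s,s')\times\M)}\le\|v_s\|+C\ve.
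\end{equation}
In particular, it suffices to estimate $\|v_t\|$.

\smallskip\noindent\emph{Step 3: from the weak bound to a strong one.}
Let $t/2\le s<s'\le t$ and $h=s'-s$. Let $\chi$ be a cutoff in time, supported in $(s,s')$ and equal to one on its middle third, with $|\chi'|\le C/h$. Let $\phi\in C_c^\infty(O)$ with $0\le\phi\le1$, and put $f=\chi\phi v$. For any function $u$, both $\|u\|_-$ and $\|\Delta_yu\|_-$ are at most $\|u\|_{L^2_tH^{-1}_x}$. So \eqref{veq} and \eqref{weak} give
\[
\|\mathcal Tf\|_-+\|f\|_-\le C_\phi\,\ve/h.
\]
By \eqref{energy} and the bound $|v|\le\|\rho_0\|_\infty$,
\[
\|f\|\ge\sqrt{h/3}\,\big(\|v_{s'}\|-C\ve-\|\rho_0\|_\infty\|1-\phi\|\big).
\]
Lemma \ref{l:avg} and \eqref{energy} now give
\begin{equation}\label{key}
\|v_{s'}\|\le\|\rho_0\|_\infty\|1-\phi\|+\delta\sqrt{3/h}\,\|v_s\|+C_\phi\,\delta^{-p}h^{-3/2}\ve.
\end{equation}
For (ii), take $s=t/2$ and $s'=t$. Let $\ve\to0$, then $\delta\to0$, and then $\phi\to1$ in $L^2$.

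For (i), take $\phi=1$ and $\delta=\frac12\sqrt{h/3}$. Then $\|v_{s'}\|\le\frac12\|v_s\|+Ch^{-P}\ve$ with $P=(p+3)/2$. Apply this along $s_j=\frac t2(1+\lambda^j)$, where $\lambda^P=3/4$. As $\|v\|$ is bounded, we obtain $\|v_t\|\le C\ve\sum_j(2/3)^j$.
\end{proof}

\begin{cor}[\textbf{\textit{Dichotomy for analytic models}}]\label{c:dich}
Let $b$ be real-analytic and $t>0$.
\begin{itemize}[leftmargin=.9cm]
\item[\rm(i)] If $\rk\equiv k$, then $\sup_{s\ge t}\mathcal E_s(\ve)\le C\ve^2$, with $C=C(b,t,\varphi,M)$.
\item[\rm(ii)] If $\rk(z)=k$ for some $z$, then $\sup_{s\ge t}\mathcal E_s(\ve)\to0$ as $\ve\to0$.
\item[\rm(iii)] If $\rk<k$ everywhere, then $\mathcal E_t(\ve)\ge c(\varphi,M)>0$ for every $\ve>0$.
\end{itemize}
\end{cor}

\begin{proof}
By analyticity in $y$, we have $O=\{\rk=k\}$. The set where $\rk$ is maximal is open. It has full measure, since it contains the complement of the zero set of a nonzero analytic minor. Parts (i) and (ii) now follow from Theorem \ref{t:upper}, because both densities lie in $[M^{-1},M]$ and $\varphi(u)\le C(u-1)^2$ on $[M^{-2},M^2]$. Part (iii) is case (A) of Theorem \ref{t:dens}, with a nonconstant $g$.
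\end{proof}

The next statement shows that the condition $\omega(s)/s\to\infty$ in case (B) cannot be dropped. It is an application of a known principle on images of measures \cite{ABP}.

\begin{prop}[\textbf{\textit{Lipschitz errors}}]\label{p:C1}
Let $\Theta_n$ be admissible with $\|\Theta_n\|_\infty+\|\nabla_x\Theta_n\|_\infty\to0$. Then $\|\mu^n_t-\nu_t\|_{\rm TV}\to0$ for each $t>0$, uniformly over the common initial law.
\end{prop}

\noindent\emph{Proof.} See Appendix \ref{a:C1}.

\section{Case study}\label{s:case}

The following three models have $m=1$ and satisfy (H). Theorem \ref{t:point} applies to all of them, but they behave differently for bounded densities.

\smallskip\noindent\textbf{A swimmer in a steady flow.}
Let $b=u(z)+(\cos2\pi y,\sin2\pi y)$, with $u$ smooth and divergence-free on $\T^2$. Every point is regular. Theorem \ref{t:upper} gives $\mathcal E_s(\ve)\le C\ve^2$ for all $s\ge t>0$.

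\smallskip\noindent\textbf{A contact flow.}
On $\T^3$, let
\[
b=\cos(2\pi y)\,(0,0,1)+\sin(2\pi y)\,(\cos2\pi z_3,\sin2\pi z_3,0).
\]
The fluctuations span a contact plane field. So $\rk=2$, and they have no nonconstant smooth first integral. Case (A) of Theorem \ref{t:dens} still applies, and $\mathcal E_t(\ve)$ does not tend to zero.

\smallskip\noindent\textbf{A chain.}
Let $b=(\sin2\pi y,\sin2\pi z_1)$ on $\T^2$. Case (B) applies with $F=z_2$. The error in a free period is
\[
\Theta=(0,\ 2\pi t\cos2\pi z_1\,\sin2\pi y),\qquad0\le t\le\tau,
\]
and it gives $Z_{2,\tau}=Z_{2,0}+\tau\sin2\pi Z_{1,\tau}$. Thus the increment of $Z_2$ becomes a function of the current state. The window then removes this increment modulo $\ell$, up to a small error, by a displacement of size $O(\ell)$. As a result, stripes of width $\ell$ in $z_2$ survive for as long as we wish, whereas the model erases them almost at once.

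\section{Conclusions}\label{s:concl}

For the models \eqref{model}, H\"ormander's condition does not replace ellipticity in \eqref{elliptic}, even when the errors are smooth and incompressible. A bound in terms of $\|\Theta\|_\infty$ which is uniform over initial laws fails for every model. For bounded densities and analytic models, the fluctuation rank decides whether any such bound exists. Under condition (B), Lipschitz continuity is the exact threshold among spatial moduli of continuity.

Our errors vary rapidly in time, and we do not know whether time-independent errors can have the same effect. We have also not determined the regularity threshold for point releases in a general model, or in case (A) without a first integral.

\appendix
\section{Further proofs}

\subsection{Proof of Lemma \ref{l:collapse}}\label{a:collapse}

After finitely many points are removed, $\Gamma$ is a disjoint union of finitely many open segments, which we may take as short as we wish. Let $\Gamma'$ consist of the removed points and of one closed subsegment of each open segment, chosen so that $\lambda(\Gamma\setminus\Gamma')\le\delta$. These pieces are disjoint and compact. It therefore suffices to treat one segment $I=[-L,L]\times\{0\}$, in Euclidean coordinates $(z_1,z')$. We must shrink it by the factor $1/l$, using a field of size at most $C_kL$ supported in a prescribed neighbourhood of $I$.

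Let $\kappa$ be small. Take $\gamma\in C_c^\infty(-1-\kappa,1+\kappa)$ with $|\gamma|\le2$ and $\gamma(s)=s$ on $[-1,1]$. Let $\chi$ be a fixed cutoff in the unit ball of $\R^{k-1}$, equal to one near zero. Put
\[
\kappa'=\min(\kappa,1/\|\gamma'\|_\infty),\qquad\psi=\gamma(z_1)\,z_2\,\chi(z'/\kappa'),\qquad U=(-\partial_2\psi,\partial_1\psi,0,\dots,0).
\]
Then $\dv U=0$, $|U|\le C_k$, and $U(z)=-z$ on $[-1,1]\times\{0\}$. Let $L(s)$ decrease affinely from $L$ to $L/l$, and set $u^l(s,z)=|L'(s)|\,U(z/L(s))$. This field is supported within $2\kappa L$ of $I$ and is bounded by $C_kL$. The curves $s\mapsto(\theta L(s),0)$, $|\theta|\le1$, are among its trajectories. \qed

\subsection{Proof of Lemma \ref{l:match}}\label{a:match}

We may assume that $\eta<1$. Suppose first that $\nabla F_1$ and $\nabla F_2$ are linearly independent almost everywhere. Then $G=F_1-F_2$ is a phase. On an open set of full measure, the antisymmetric matrix
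\[
\Omega=\frac{\nabla F_2\otimes\nabla G-\nabla G\otimes\nabla F_2}{|\nabla F_2|^2|\nabla G|^2-(\nabla F_2\cdot\nabla G)^2}
\]
is smooth and satisfies $\nabla F_2\cdot\Omega\nabla G=1$. Take a cutoff $\chi$, compactly supported in this open set and equal to one near a compact set $K$ with $|K|\ge1-\eta$. Let $S$ be smooth and $1$-periodic, with $S(s)=s^2/2$ for $|s|\le(1-\eta)/2$. Define
\[
u^\ell=\dv\big(\ell^2S(G/\ell)\,\chi\Omega\big)=\ell S'(G/\ell)\,\chi\,\Omega\nabla G+O(\ell^2).
\]
This field is divergence-free and obeys the required bounds. For small $\ell$, trajectories starting in $K$ stay in $\{\chi=1\}$ up to time one. Along them,
\[
u^\ell\cdot\nabla G=O(\ell^2),\qquad u^\ell\cdot\nabla F_2=\ell S'(G/\ell)+O(\ell^2).
\]
Hence, on $K$,
\[
(F_2\circ R^\ell-F_1)/\ell=S'(G/\ell)-G/\ell+O(\ell).
\]
This is within $O(\ell)$ of an integer unless $|G/\ell|_\T>(1-\eta)/2$. By \eqref{RL}, the latter set has measure tending to $\eta$. Since $|\cdot|_\T\le1/2$, the conclusion follows.

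In general, only countably many directions can be parallel to $\nabla F_1$ or to $\nabla F_2$ on a set of positive measure. As $k\ge2$, we can choose another direction $n$. Let $F_3=n\cdot z$ on $[0,1)^k$. Apply the first case to $(F_1,F_3)$ and to $(F_3,F_2)$, each with tolerance $\eta/2$. Run the two flows in succession, with a smooth reparametrisation of time. The errors add, because the first flow preserves volume. \qed

\subsection{Proof of Lemma \ref{l:flat}}\label{a:flat}

We treat one field $\beta=\beta_i$ at a time, with constants valid for all $i$. The phase $F$ and the set $B$ will not depend on $i$. Cut $\T^k$ into dyadic cells of side $r$. In the cell with centre $z_j$, write $d=z-z_j$. On this cell $F$ will be a polynomial $F_j$ of degree at most two, with $\nabla F_j(z_j)=\xi(z_j)$ and with Hessian bounded independently of $r$.

\smallskip\noindent\emph{Step 1: a correction inside one cell.}
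Let $f$ be smooth near $z_j$, with $f=O(|d|^n)$ and $\nabla f=O(|d|^{n-1})$, where $n\in\{1,2\}$. Choose a constant antisymmetric matrix $\Omega$ of norm one such that $V=\Omega^{\mathsf T}\nabla F_j$ is a unit vector at $z_j$. Solve $V\cdot\nabla\psi=-f$ along characteristics, with $\psi=0$ on the hyperplane through $z_j$ normal to $V(z_j)$. On the cell,
\[
\psi=O(r^{n+1}),\qquad\nabla\psi=O(r^n),\qquad\dv(\psi\Omega)\cdot\nabla F_j=-f.
\]
Let $\chi$ be a cutoff supported in the open cell and equal to one at distance at least $w$ from its boundary, where $w<r/4$. Then $\dv(\chi\psi\Omega)$ is divergence-free and has size $O(r^{n+1}/w)$. Outside the boundary layer of width $w$, its scalar product with $\nabla F_j$ is $-f$.

\smallskip\noindent\emph{Step 2: cells where $\xi$ may be irregular.}
Let $K$ be a finite union of closed dyadic cubes inside the open set where $\xi$ is smooth. For small $r$ it is a union of cells. In each of the other cells take $F_j=\xi(z_j)\cdot d$. Apply Step 1 with $f=\beta\cdot\xi(z_j)$ and $n=1$. The constants depend only on the fields $\beta_i$. So for $w=C_\beta r^2/a$, with $C_\beta$ large, the correction has size at most $a$. The boundary layers of these cells have total volume at most $2kC_\beta|K^c|\,r/a$. Fix $K$ so large that this is at most $\kappa^2r$. From now on the constants in $O(\cdot)$ may depend on $K$.

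\smallskip\noindent\emph{Step 3: cells in $K$.}
Here we first cancel the linear part of $\beta\cdot\nabla F_j$. Let $e_p$ be the coordinate vectors and $\beta^q$ the components of $\beta$. Put $J_{qp}=\partial_p\xi_q$ and $\lambda_p=1-\xi_p^2$. For $p\ne q$ we have $\lambda_p+\lambda_q\ge1$. Near $K$ we may therefore define the smooth functions
\[
H_{pp}=J_{pp},\qquad H_{qp}=\frac{\lambda_qJ_{qp}+\lambda_pJ_{pq}}{\lambda_p+\lambda_q}\ \ (q\ne p),\qquad
c_p=\sum_{q\ne p}\beta^q\,\frac{J_{qp}-J_{pq}}{\lambda_p+\lambda_q}.
\]
The matrix $H$ is symmetric, and $\sum_q\beta^q(H-J)_{qp}=-\lambda_pc_p$. Take
\[
F_j=\xi(z_j)\cdot d+\tfrac12\,d\cdot H(z_j)d,\qquad
\Lambda=\sum_p\tfrac12d_p^2\,c_p\,(\xi\otimes e_p-e_p\otimes\xi).
\]
Since $\beta\cdot\xi=0$,
\[
\beta\cdot\nabla F_j=\beta\cdot(\nabla F_j-\xi)=-\sum_p\lambda_pc_pd_p+O(|d|^2).
\]
Moreover $\dv\Lambda=\sum_pd_pc_p(\xi-\xi_pe_p)+O(|d|^2)$, so
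\[
\dv\Lambda\cdot\nabla F_j=\sum_p\lambda_pc_pd_p+O(|d|^2).
\]
Thus $f=(\beta+\dv\Lambda)\cdot\nabla F_j$ vanishes to second order at $z_j$. Its formula is smooth on a ball of fixed radius about $z_j$, with bounds independent of $j$ and $r$. Step 1, with $n=2$ and $w=r^{5/2}$, gives a correction of size $O(r^{1/2})$.

It remains to join the matrices $\Lambda$ of different cells. The function $d_p^2/2$ is a continuous $r$-periodic function of the $p$-th coordinate. Smooth it within distance $r^{5/2}$ of the cell faces, keeping it $O(r^2)$ and its derivative $O(r)$. This gives one smooth antisymmetric field $\Lambda$ on $K$. Multiply it by a cutoff $\chi_K$, supported in the interior of $K$ and equal to one at distance at least $r^{3/2}$ from $\partial K$. Then $\dv(\chi_K\Lambda)=O(r^{1/2})$.

\smallskip\noindent\emph{Step 4: conclusion.}
Let $\tilde\beta$ be the sum of $\beta$, $\dv(\chi_K\Lambda)$ and all the cell corrections. For small $r$ we have $\|\tilde\beta-\beta\|_\infty\le a$, and $F$ is a phase. Outside the boundary layers of the cells and of $K$, the function $F$ is smooth and $\tilde\beta\cdot\nabla F=0$. These layers have volume at most $\kappa^2r+O(r^{3/2})$. Let $B$ be their closed $\kappa^2r^2$-neighbourhood. The cell faces have total area $k/r$, so this enlargement adds at most $C_k\kappa^2r+O(r^{3/2})$ to the volume. \qed

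\subsection{Proof of Lemma \ref{l:avg}}\label{a:avg}

Fix $z_0\in K$ and a unit vector $(\alpha,\zeta)\in\R\times\R^k$, and put $P(y)=\alpha+\zeta\cdot b(y,z_0)$. By regularity and compactness there are $n$ and $c>0$, independent of these choices, such that $\sum_{|\gamma|\le n}|\partial^\gamma P|^2\ge c$ on $\T^m$. For a smooth complex function $u$ on $\T^m$, integration by parts gives
\[
\|u\,\partial_jP\|^2=-\int P\,\partial_j\big(|u|^2\partial_jP\big)\le C\|Pu\|\,\|u\|_{H^1}.
\]
The same holds with $P$ replaced by any of its derivatives. Iterate this, and then use $\|Pu\|\le\|Pu\|_{H^{-3}}^{1/4}\|Pu\|_{H^1}^{3/4}$. We obtain $\|u\|\le C\|Pu\|_{H^{-3}}^\vartheta\|u\|_{H^1}^{1-\vartheta}$ with $\vartheta=2^{-n-2}$. By Young's inequality there is $q>0$ such that
\begin{equation}\label{fibre}
\|u\|\le\delta\|\nabla u\|+C\delta^{-q}\|Pu\|_{H^{-3}}\qquad(0<\delta\le1).
\end{equation}

Apply \eqref{fibre} to the Fourier transform of $f$ in $(t,z)$ at a frequency $\Xi\ne0$, with $(\alpha,\zeta)=\Xi/|\Xi|$. We have $(1+|\Xi|)\|Pu\|_{H^{-3}}\le\||\Xi|Pu\|_{H^{-3}}+C\|u\|_{H^{-3}}$. Plancherel's theorem therefore gives
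\begin{equation}\label{frozen}
\|f\|\le\delta\|\nabla_yf\|+C\delta^{-q}\big(\|\mathcal T_{z_0}f\|_-+\|f\|_-\big),\qquad\mathcal T_{z_0}=\partial_t+b(y,z_0)\cdot\nabla_z.
\end{equation}

To remove the freezing, take $O(r^{-k})$ smooth functions $\phi_j(z)$ with $\sum\phi_j^2=1$, supports of diameter $O(r)$, and $\nabla^l\phi_j=O(r^{-l})$. If the support of $\phi_j$ meets $K$, choose $z_j$ in the intersection. The other $\phi_jf$ vanish. Since $\dv_zb=0$,
\[
\mathcal T_{z_j}(\phi_jf)=\phi_j\mathcal Tf+(b\cdot\nabla\phi_j)f-\dv_z\big((b-b(\cdot,z_j))\phi_jf\big).
\]
By duality, multiplication by $\phi_j$ or by $b\cdot\nabla\phi_j$ has norm $O(r^{-2})$ for $\|\cdot\|_-$. The last term has $\|\cdot\|_-$ norm at most $Cr\|\phi_jf\|$. Apply \eqref{frozen} to $\phi_jf$ with $r=c\delta^q$, where $c$ is so small that this term is absorbed. Taking the $\ell^2$ norm over $j$ gives
\[
\|f\|\le2\delta\|\nabla_yf\|+C\delta^{-q}r^{-2-k/2}\big(\|\mathcal Tf\|_-+\|f\|_-\big).
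\]
Replacing $\delta$ by $\delta/2$ completes the proof. \qed

\subsection{Proof of Proposition \ref{p:C1}}\label{a:C1}

By convexity, compactness of $\M$ and continuity of $p_t$, it suffices to prove the following. If $x_n\to x$, and $X^n$ solves \eqref{truth} from $x_n$ with error $\Theta_n$, then the law of $X^n_t$ converges in total variation to that of $X^\nu_t$ started from $x$.

Let $(h_j)$ be an orthonormal basis of the Cameron--Martin space. The Malliavin matrix is almost surely invertible. So almost surely there is a set $J$ of $m+k$ indices for which the vectors $\partial_{h_j}X^\nu_t$, $j\in J$, are independent. Partition Wiener space according to the first such $J$ in a fixed enumeration.

For a given $J$, write $W=W'+\sum_{j\in J}\theta_jh_j$, where $\theta$ is a standard Gaussian vector independent of $W'$. Fix $W'$. Gronwall's lemma, applied to the equation and to its linearisation, shows that the maps $\theta\mapsto X^n_t$ converge to $\theta\mapsto X^\nu_t$ in $C^1_{\rm loc}$. Near a point where the limit has nonzero Jacobian, the change of variables formula shows that the images of a continuous density with small support converge in total variation. By $L^1$ approximation, the same holds for every integrable density carried by the set where this Jacobian is nonzero. Apply this to the Gaussian density restricted to the part of the partition labelled by $J$. Then integrate over $W'$ and sum over $J$, using dominated convergence. \qed

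\end{document}
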